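\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Finite Mode Sequences for Optimal Control with Plastic Impacts: Analytic Systems with One Actuated Contact at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-phase trajectory optimizers for legged robots presuppose that an optimal motion has finitely many stance and flight phases. However, optimal controls can chatter and impacts can accumulate. In this work, we prove the premise for rigid-body systems of any dimension with plastic impacts, when one foot touches the ground at a time and its normal acceleration is actuated. The data are analytic, which admits frictionless contact and non-jamming regularized Coulomb friction. The running cost is a strictly convex quadratic in the torques and does not charge contact forces, and there are no torque limits or terminal constraints. Every local minimizer is then piecewise analytic with finitely many impacts. No genericity or second-order condition is needed. We also find a sharp threshold for a quadratic cost on contact forces. Up to the threshold, minimizers exist under a compactness assumption if the terminal cost depends only on the configuration. Above it, no local minimizer has a loaded stance. Finally, polynomial examples show that finiteness can fail with an arbitrarily small force cost, and also with exact sticking.
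\end{abstract}

\section{Introduction}
Whole-body motions of legged robots are commonly computed by fixing a finite sequence of contact modes and optimizing over it~\cite{wensing,li,mastalli}. Singh, Russell and Wensing~\cite{singh} follow this approach for a bounding quadruped with one foot down at a time. They derive second-order derivatives of the contact and plastic impact dynamics and use them in multi-shooting Differential Dynamic Programming (DDP). Such methods, like the hybrid maximum principle~\cite{dmitruk}, start from a finite list of phases. The underlying mechanical problem has no such list. Its admissible motions may have infinitely many impacts, and their contact times may form a Cantor set. The question addressed here is whether the optimum is among the motions that a multi-phase method can represent.

Analytic data alone do not settle this question. Fuller~\cite{fuller} found an optimal control with infinitely many switches, and Robbins~\cite{robbins} an optimal trajectory that touches a third-order state constraint infinitely often. Caponigro et al.~\cite{caponigro} remove such behavior by adding a total-variation penalty, which changes the problem. Clark and Oprea~\cite{clark} exhibit optimal Zeno executions for a ball with positive restitution. With two contacts, even passive plastic motions can be Zeno, as for a rocking block~\cite{johnson}.

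Positive results are more limited. Ballard~\cite{ballard} proved that the forward dynamics are well posed for analytic forces, but an optimal torque is a priori only square integrable. The theory of shooting methods under state constraints assumes finitely many junctions~\cite{bonnans}. Kamm et al.~\cite{kamm} recently proved finiteness for a particular two-robot avoidance problem without impacts. Nurkanovi\'c et al.~\cite{nurkanovic} give numerical methods for one plastic contact, and note that even general existence results are lacking. We know of no earlier finiteness theorem for optimal motions of a general nonlinear mechanism with impacts.

\subsection{Contributions}
The main contribution is Theorem~\ref{thm:finite}. For analytic systems with one actuated, non-jamming plastic contact at a time, a strictly convex quadratic torque cost, and no further constraints, \emph{every} local minimizer has finitely many phases (Sec.~\ref{sec:opt}--\ref{sec:finite}). The proof rescales the motion near a supposed accumulation of hops. It shows that a normalized Hamiltonian is bounded, yet grows by a fixed amount from each hop to the next.

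The second contribution concerns two features of the model in~\cite{singh} that Theorem~\ref{thm:finite} excludes: a quadratic cost on contact forces and exact sticking. Theorem~\ref{thm:force} gives a threshold for the force weight, with existence up to the threshold under a compactness assumption (Sec.~\ref{sec:force}). Theorem~\ref{thm:examples} shows that the threshold is sharp, and that neither feature can be added to Theorem~\ref{thm:finite} (Sec.~\ref{sec:examples}).

Three classical tools are used: Rozonoer's increment formula~\cite{rozonoer}, the time change of Dubovitskii and Milyutin~\cite{dm}, and blow-up arguments from free-boundary theory~\cite{alt}.

\section{Rigid-Body Dynamics}
\label{sec:model}
\subsection{Model}
The state is $X=(q,\dot q)$, the torque is $\tau$, and foot $i$ has gap $\varphi_i(q)\ge0$. The dynamics are
\begin{equation}
M(q)\ddot q+b(q,\dot q)=B\tau+\textstyle\sum_i n_i(q,\dot q)\lambda_i .
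\label{eq:dyn}
\end{equation}
Here $B$ is a constant matrix, $\lambda_i\ge0$ is the normal force, and $n_i$ is the generalized force per unit normal force. Without friction, $n_i=\nabla\varphi_i$. Regularized Coulomb friction adds $-\mu J_t\T v_t/(\epsilon^2+|v_t|^2)^{1/2}$, where $v_t=J_t\dot q$ is the slip velocity.

Dropping the foot index, put $y=\varphi(q)$ and $v=\nabla\varphi\T\dot q$. While the other feet are in the air,
\begin{equation}
\dot y=v,\qquad \dot v=w+W\lambda,\qquad w=w_0(X)+d\T\tau,
\label{eq:normal}
\end{equation}
where $W=\nabla\varphi\T M^{-1}n$ and $d=B\T M^{-1}\nabla\varphi$. The initial state and the horizon $T$ are fixed, and the cost is
\begin{equation}
J=\int_0^T\!\Big(L(t,X,\tau)+\tfrac12S(X)\sum_i\lambda_i^2\Big)dt+L_f(X(T)).
\label{eq:cost}
\end{equation}
As in~\cite{singh}, only finite forces are charged: $\lambda_i$ in \eqref{eq:cost} is the density of the absolutely continuous part of the force. We assume the following throughout.
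\begin{itemize}
\item[(A1)] $M\succ0$, $b$, $\varphi_i$, $n_i$, $S\ge0$ and $L$ are real analytic. $L$ is a quadratic polynomial in $\tau$ with $L_{\tau\tau}\succ0$, and $L_f$ is $C^2$.
\item[(A2)] Near each configuration with $\varphi_i=0$, and uniformly in $\dot q$, $n_i$ is bounded and $W$ has a positive lower bound.
\end{itemize}
Assumption (A2) excludes jamming. For the friction law above, it holds if $\mu|J_tM^{-1}\nabla\varphi|<\nabla\varphi\T M^{-1}\nabla\varphi$.

Let $\Theta_s$ be the flow of the vector field $(0,M^{-1}n/W)$. It is complete by (A2), fixes $q$, and increases $v$ at unit rate. A \emph{plastic impact} sends a state with $y=0$ and $v<0$ to $\Theta_{-v}(X)$. This is the usual integration over the normal impulse~\cite{keller}. Without friction, it is the projection onto $v=0$ in the kinetic metric.

A \emph{motion} has $\tau\in L^2$ and a right-continuous velocity of bounded variation whose jumps are plastic impacts. Apart from the jumps, \eqref{eq:dyn} holds in the sense of measures, with $\lambda_i\ge0$ supported where $\varphi_i=0$. All gaps are nonnegative, \emph{at most one gap vanishes at any time}, and $v=0$ whenever $y=0$. Nothing is assumed about the number of impacts.

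A motion is \emph{actuated} if $d\ne0$ whenever the corresponding foot touches the ground. The robot itself may be underactuated. A \emph{local minimizer} has least cost among the motions close to it, uniformly in $q$ and in $L^2$ in $(\dot q,\tau)$. A motion has \emph{finitely many phases} if finitely many times split $[0,T]$ into open intervals, each with a fixed contact mode, on which $X$ and $\tau$ are analytic up to the endpoints.

\subsection{Main Results}
\begin{theorem}
\label{thm:finite}
Assume (A1), (A2) and $S=0$. Then every actuated local minimizer has finitely many phases.
\end{theorem}

At an actuated contact state, define
\begin{equation}
\gamma=\big(d\T L_{\tau\tau}^{-1}d\big)^{-1},\qquad S_*=3\gamma W^2 .
\label{eq:threshold}
\end{equation}
Thus $\gamma W^2$ is the weight that the torque cost already places on a change of normal force.

\begin{theorem}
\label{thm:force}
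Assume (A1) and (A2).

(a) Let $L_f$ depend only on $q$. Suppose that a minimizing sequence stays in a compact set of states on which at most one gap vanishes, and on whose contact states $d\ne0$ and $S\le S_*$ for all $t$. Then an actuated motion attains the infimum of $J$.

(b) Along an actuated local minimizer, $\lambda=0$ at almost every contact time at which $S>S_*$.
\end{theorem}

For $S=0$, under the hypotheses of (a), the global optimum over all motions is therefore attained with a finite mode sequence.

\begin{theorem}
\label{thm:examples}
Consider a unit point mass starting at rest on the ground, with $T=1$, $L_f=0$, $L_{\tau\tau}=I$ and constant $S$, so that $S_*=3$. In each case below, there is a polynomial $L$ with the stated property.

(a) If $S>3$, the infimum is not attained.

(b) If $0<S\le3$, minimizers exist and each has infinitely many impacts.

(c) If $S=0$, but the mass moves in a plane and sticks whenever it touches the ground, no local minimizer has finitely many phases.
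\end{theorem}

\section{Optimality Conditions}
\label{sec:opt}
Fix an actuated local minimizer. We take $S=0$ until Sec.~\ref{sec:force}, and write $a^\pm=\max(\pm a,0)$.

\subsection{Reduction to One Foot}
\label{sec:reduction}
The contact times of different feet form disjoint compact sets. We can therefore cut $[0,T]$ at finitely many flight instants into \emph{windows} of two kinds. In a flight window, no foot touches. In a contact window, only one foot touches, and $d\neq0$ and (A2) hold for it throughout.

In a contact window, put $z=(t,\Theta_{-v}(X))$. The pair $(z,v)$ gives analytic coordinates for $(t,X)$. Since $z$ is constant along $\Theta$, neither forces nor impacts act on it, and it is absolutely continuous. It lies on the hypersurface $v=0$. We extend functions and vector fields off that hypersurface by the retraction $\Theta_{-v}$, and treat $z$ as a Euclidean variable.

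Next, write
\[
\tau=\frac{(w-w_0)d}{|d|^2}+\Big(I-\frac{dd\T}{|d|^2}\Big)u,
\]
and add $(d\T u)^2$ to $L$. The given motion, with $u\perp d$, is still a local minimizer. Now
\begin{equation}
\dot z=A(z,v,w,u),\qquad L=L(z,v,w,u),
\label{eq:z}
\end{equation}
where both functions are analytic, $A$ is affine in $(w,u)$, and $L$ is a strictly convex quadratic in $(w,u)$.

Let $Z=\{t:y(t)=0\}$. The contact laws involve only $(y,w)$, where $y\geq 0$ is continuous and $w\in L^2$. They say:
\begin{itemize}
\item On each component of $\{y>0\}$, $\ddot y=w$. The velocity at its left end is zero if that end lies in $Z$.
\item On $Z$, $v=0$ and $w=-W\lambda\le0$ almost everywhere.
\end{itemize}
The last relation holds because $\dot v=0$ almost everywhere on $\{v=0\}$. Conversely, any such pair defines a motion through \eqref{eq:z}. Indeed, $dv-w\,dt$ is then the sum of $|w|1_Z\,dt$ and nonnegative atoms at the landings. In particular, such pairs can be joined freely at contact times.

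We claim that every state near the nominal one at a cut has a nearby continuation to time $T$, whose cost is a $C^2$ function of that state. Argue backward over the windows. In a flight window, keep $\tau$. In a contact window, keep $u$, and add a cubic to $y$ on a short initial flight interval so that $(y,v)$ returns to its nominal value. In both cases the final state and the cost depend smoothly on the initial state, and the nominal state receives the nominal continuation.

Consequently, the motion is a local minimizer on each window for a $C^2$ terminal cost. On a flight window it is analytic by the classical maximum principle. It remains to study one contact window, with fixed end values of $(y,v)$ and a $C^2$ terminal cost $\Psi(z)$.

A \emph{hop} is a component $(t_0,t_1)$ of $\{y>0\}$ with both ends in $Z$. At most two components are not hops. Values at the ends of a hop are limits from within it, and $v_1\le0$ denotes its landing velocity.

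\subsection{First Variations}
Let $H=L+p\T A$, where $\dot p=-H_z$ and $p=\Psi_z$ at the final time. Suppose that a competitor replaces $A$ and $L$, as functions of $(t,z)$, by $\hat A$ and $\hat L$. Let $\Delta$ be the time integral of the $C^1$ norm of these changes on a fixed ball about $z(t)$. For small $\Delta$,
\begin{equation}
\hat J-J=\int(\hat H-H)\,dt+O(\Delta^2),
\label{eq:increment}
\end{equation}
with both Hamiltonians evaluated at the nominal $\xi=(z,p)$. To see this, note that $\hat z-z=O(\Delta)$ by Gronwall's inequality. Then write the final value of $p\T(\hat z-z)$ as the integral of its derivative, and expand in $\hat z-z$.

Varying $u$ gives $H_u=0$. Hence $\dot\xi=(h_p,-h_z)$, where $h(\xi,v,w)=\min_uH$. This function is analytic, and quadratic in $w$. With $r=|v|+|w|+w^2$, its expansion is
\begin{equation}
\begin{aligned}
h&=h_0-gw+\eta v+\tfrac12\gamma w^2+O(|v|r),\\
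h_w&=\gamma w-g+O(|v|+|vw|),\qquad h_v=\eta+O(r).
\end{aligned}
\label{eq:expand}
\end{equation}
Here $h_0,g,\eta,\gamma$ are analytic functions of $\xi$, and $\gamma>0$ agrees with \eqref{eq:threshold}.

Let $D$ denote differentiation along the Hamiltonian vector field of $h_0$. Along the motion, every analytic $\alpha(\xi)$ satisfies
\begin{equation}
\dot\alpha=D\alpha+O(r).
\label{eq:D}
\end{equation}
The two functions that govern the contact are $g$ and
\[
f=D(\eta+Dg).
\]

\begin{lemma}
\label{lem:first}
(a) Almost everywhere on $Z$, $w=-g^-/\gamma$.

(b) On each component of $\{y>0\}$, the motion is analytic up to the ends. With $P=h_w$, the quantity $N=h_v-\dot P$ is constant there. On a hop, $P(t_1)\le0$ and $P(t_1)v_1=0$.

(c) Suppose that $Z$ has more than one point. There is a constant $h_*$ such that the continuous function $e=h_0(\xi)-h_*$ satisfies
\begin{equation}
2e\ge(g^-)^2/\gamma\quad\text{on }Z,
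\label{eq:eZ}
\end{equation}
with equality almost everywhere on $Z$. On every closed hop,
\begin{equation}
e=\tfrac12\gamma w^2+(N-\eta)v+O(|v|r).
\label{eq:ehop}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Varying $w\le0$ on $Z$ gives (a).

For (b), replace $y$ by $y+\eps\psi$, with $\psi$ smooth and compactly supported in the component. By \eqref{eq:increment}, $\int(h_v\dot\psi+h_w\ddot\psi)=0$, so $\dot P=h_v-N$ for a constant $N$. Since $h_v\in L^1$, $P$ is bounded. Now $w$ is an analytic function of $(\xi,v,P)$, and these variables solve an analytic differential equation up to the ends.

On a hop, we may also take $\psi=(t-t_0)^2(t_1-t)$ with $\eps>0$, or $\psi=y$ with $\eps$ of either sign. The first variation is $P(t_1)\dot\psi(t_1)$. This gives both conditions at $t_1$.

For (c), let $\zeta$ be bounded, constant on each hop, and of mean zero on the convex hull of $Z$. Run this part of the motion on the clock $d\hat t=(1+\eps\zeta)dt$. Keep $y$ and $u$, divide $v$ by $1+\eps\zeta$, and divide $w$ by its square. The result is admissible, because each hop starts from rest. In the old time variable, $A$ and $L$ acquire the factor $1+\eps\zeta$. Thus \eqref{eq:increment} gives
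\[
\int\zeta\,(h-vh_v-2wh_w)\,dt=0 .
\]
On $Z$, the bracket equals $h$ by (a). On a hop, it equals
\[
(h-Pw-Nv)-\tfrac{d}{dt}(vP).
\]
The first term is constant, by differentiation, and $vP$ vanishes at both ends. Since $\zeta$ is arbitrary, there is one constant $h_*$ with $h=h_*$ almost everywhere on $Z$ and $h-Pw-Nv=h_*$ on every hop. With \eqref{eq:expand}, this proves \eqref{eq:ehop} and the equality in \eqref{eq:eZ}.

Finally, insert at any $t\in Z$ a contact interval of length $\eps$, with a constant $w\le0$ and the minimizing $u$. Compress the convex hull of $Z$ uniformly to preserve the duration. Formula \eqref{eq:increment} applies if the insertion is viewed as a unit interval whose clock rate changes from $0$ to $\eps$. It gives $h(\xi(t),0,w)\ge h_*$. Minimizing over $w\le0$ proves \eqref{eq:eZ}.
\end{IEEEproof}

\subsection{Shape of a Short Hop}
Move a given contact time to $t=0$, and scale the cost so that $\gamma(\xi(0))=1$. For a hop, let $\delta=t_1-t_0$, and let $\omega>0$ be the root mean square of $w$. Define $F$ on the hop by
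\begin{equation}
\begin{gathered}
\ddot F=f,\qquad F(t_1)=(P+g)(t_1),\\
\dot F(t_1)=(\eta+Dg)(t_1)-N.
\end{gathered}
\label{eq:F}
\end{equation}

\begin{lemma}
\label{lem:shape}
As both ends of the hop tend to $0$, we have uniformly on the hop
\begin{align}
F&=(1+o(1))w+o(\omega),\label{eq:Fw}\\
\omega&\le C\big(g^-(t_1)+\delta^2\max f^+\big).\label{eq:omega}
\end{align}
If $v_1<0$, then $F(t_1)=g(t_1)$. If $v_1=0$, then $-o(\omega)\le F(t_1)\le g(t_1)$.
\end{lemma}

\begin{IEEEproof}
We have $|v|\le\delta\omega$, $y\le\delta^2\omega$ and $\delta\omega=(\delta\int w^2)^{1/2}\to0$. Hence $\int r=o(\omega)$. By \eqref{eq:expand} and \eqref{eq:D}, the derivative of $P+g$ is $\eta+Dg-N+O(r)$, and that of $\eta+Dg$ is $f+O(r)$. Thus $F=P+g+o(\omega)$, and \eqref{eq:expand} gives \eqref{eq:Fw}.

Integrating by parts twice and using $P(t_1)v_1=0$,
\[
(1+o(1))\delta\omega^2=\int Fw=g(t_1)v_1+\int fy .
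\]
This proves \eqref{eq:omega}. The last two claims follow from Lemma~\ref{lem:first}(b), since $v_1=0$ and $y>0$ force $w(t_1)\ge0$.
\end{IEEEproof}

\section{Finiteness of the Mode Sequence}
\label{sec:finite}
Suppose that there are infinitely many hops. They accumulate from one side at a contact time, which we move to $0$. We work on that side and label times by $s=|t|$. The \emph{outer} end of a hop is the one farther from $0$, and the other is its \emph{inner} end. The outer end is the landing if $t>0$, and the lift-off if $t<0$. Impacts are irreversible, so the two sides need separate estimates.

\subsection{Scale of the Motion}
Let $\xi_0(t)$ be the trajectory of $h_0$ through $\xi(0)$. The functions $g_0=g(\xi_0)$ and $f_0=f(\xi_0)$ are analytic in $t$. Put
\[
\Omega(s)=\int_{[0,s]}r,\qquad a(s)=\max_{[0,s]}g_0^-+s^2\max_{[0,s]}f_0^+ .
\]
Gronwall's inequality gives $|\xi-\xi_0|\le C\Omega(s)$ on $[0,s]$.

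If $s$ is a small contact time, then $[0,s]$ consists of complete hops and a part of $Z$. By \eqref{eq:omega}, $\omega$ is bounded, so the mean of $r$ on a hop is $O(\omega)$. Lemma~\ref{lem:first}(a) and \eqref{eq:omega} now give $\Omega\le Cs(a+\Omega)$. Therefore
\begin{equation}
\Omega(s)\le Cs\,a(s)\quad\text{at small contact times }s.
\label{eq:Omega}
\end{equation}
If $a$ vanished near $0$, there would be no hops there. By analyticity, there are thus $\kappa>0$ and an integer $k\ge0$ for which one of two cases holds:
\begin{itemize}
\item[I.] $g_0\sim-\kappa s^k$ and $s^2f_0^+=O(s^k)$.
\item[II.] $k\ge2$, $f_0\sim\kappa s^{k-2}$ and $g_0^-=o(s^k)$.
\end{itemize}
In both cases, for a contact time $s$, we have on $[0,s]$
\begin{equation}
|g-g_0|+|Dg-\dot g_0|+|f-f_0|=O(s^{k+1}).
\label{eq:close}
\end{equation}
In particular, a hop with outer end $s$ has $\omega=O(s^k)$.

Define the normalized Hamiltonian
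\[
Q(s)=2e/(\kappa s^k)^2,
\]
which is continuous for $s>0$. Let $Q_*=1$ in Case I and $Q_*=0$ in Case II. By \eqref{eq:eZ} and \eqref{eq:close}, as $s\to0$,
\begin{equation}
Q\ge Q_*-o(1)\ \text{on }Z,\quad Q=Q_*+o(1)\ \text{a.e.\ on }Z.
\label{eq:Qbase}
\end{equation}

\begin{lemma}
\label{lem:growth}
Take hops with outer ends $s_j\to0$ and inner ends $\theta_js_j$, where $\theta_j\to\theta$. Along a subsequence, let $E_{\rm out}$ and $E_{\rm in}$ be the limits in $[0,\infty]$ of $2e/(\kappa s_j^k)^2$ at the outer and inner ends.

(a) If $\theta=1$, then Case II holds and $E_{\rm out}=0$.

(b) If $\theta<1$, then $E_{\rm out}<\infty$ and $\theta^{2k}E_{\rm out}<E_{\rm in}$.
\end{lemma}

The next three subsections prove this lemma. We pass to further subsequences as needed.

\subsection{Limit Hops}
Use the variable $x=(t_1-t)/\delta$, so that $x=0$ is the landing and $x=1$ is the lift-off. Then $|t|/s_j$ tends to an affine function $\rho(x)$. It runs from $1$ to $\theta$ if $t>0$, and from $\theta$ to $1$ if $t<0$.

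The functions $F_j=F/(\kappa s_j^k)$ are bounded in $L^2(0,1)$ by \eqref{eq:Fw}. Write $f_0=\beta|t|^l(1+o(1))$, taking $\beta=0$ and $l=k$ if $f_0\equiv0$. By \eqref{eq:close},
\begin{align*}
F_j''&=a_j(|t|/s_j)^l(1+o(1))+o(1),\\
a_j&=\beta(1-\theta_j)^2s_j^{l+2-k}/\kappa .
\end{align*}
Test this equation against $x^2(1-x)^2$ and integrate by parts twice. This shows that $a_j$ is bounded. Hence $F_j$ converges in $C^2$ to a function $\bar w$, and $w/(\kappa s_j^k)\to\bar w$ uniformly.

Put $\bar f=\bar w''$. In Case II, $\bar f=(1-\theta)^2\rho^{k-2}$. In Case I, $l<k-2$ forces both $\beta<0$ and $\theta=1$. Thus, in Case I, $\bar f\le0$ when $\theta=1$. When $\theta<1$, $\bar f$ is a constant multiple of $\rho^{k-2}$, and is zero if $k<2$.

The rescaled height tends to a function $\bar y\ge0$ with $\bar y''=\bar w$ and $\bar y(0)=\bar y(1)=\bar y'(1)=0$. Therefore
\[
\int_0^1x\bar w=0,\qquad V:=-\int_0^1\bar w=\bar y'(0)\ge0,
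\]
and $\bar w(1)\ge0$. Put $U=-\bar w'(0)$, and let $\ip{\cdot}{\cdot}$ be the inner product of $L^2(0,1)$. Inserting Taylor's formula for $\bar w$ into $\int x\bar w=0$ gives
\begin{equation}
\begin{aligned}
\bar w(1)&=-\tfrac12\bar w(0)+\ip{\bar f}{K_1},\\
V&=-\tfrac14\bar w(0)+\ip{\bar f}{K_2},\\
U&=\tfrac32\bar w(0)+\ip{\bar f}{K_3},
\end{aligned}
\label{eq:beam}
\end{equation}
where
\begin{gather*}
K_1=\tfrac12x(1-x^2),\qquad K_2=\tfrac14x(1-x)^2,\\
K_3=\tfrac12(1-x)^2(2+x).
\end{gather*}
These kernels are nonnegative, with integrals $\frac18$, $\frac1{48}$ and $\frac38$.

By \eqref{eq:ehop}, \eqref{eq:F} and \eqref{eq:close}, the values of $2e/(\kappa s_j^k)^2$ are, up to $o(1)$,
\begin{equation}
\begin{aligned}
&\bar w(1)^2&&\text{at lift-off},\\
&\bar w(0)^2+2UV-2\chi_j&&\text{at landing},
\end{aligned}
\label{eq:ends}
\end{equation}
where $\chi_j=\dot g_0(t_1)|v_1|/(\kappa s_j^k)^2$.

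\subsection{Case I}
Put $G=\rho^k$ and $c=U-G'(0)$. Both landing alternatives in Lemma~\ref{lem:shape} give $\bar w(0)=-G(0)$. Also $\chi_j\to G'(0)V$, so the landing value in \eqref{eq:ends} tends to $G(0)^2+2cV$. In particular, $E_{\rm out}$ is finite. Applying \eqref{eq:eZ} at both ends gives
\begin{equation}
\bar w(1)\ge G(1),\qquad cV\ge0 .
\label{eq:nec}
\end{equation}
If $\theta=1$ or $k=0$, then $G=1$ and $\bar f\le0$. Then \eqref{eq:beam} gives $\bar w(1)\le\frac12$, contrary to \eqref{eq:nec}. So $\theta<1$, $k\geq1$, and $\Gamma:=\theta^k<1$.

The function $m=\bar f+G''$ is a constant multiple of $\rho^{k-2}$, and is zero if $k=1$. If $m$ or $\bar f$ is positive on $(0,1)$, its minimum is at least $\Gamma$ times its maximum. Let $I_1=\int_0^1xG$. Taylor's formula for $\bar w+G$, which has value $0$ and slope $-c$ at $x=0$, gives
\begin{equation}
\begin{aligned}
\bar w(1)+G(1)&=\ip m{K_1}+3I_1,\\
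c&=\ip m{K_3}-3I_1,\\
V&=\ip m{K_2}+\textstyle\int_0^1(1-\frac32x)G .
\end{aligned}
\label{eq:beam2}
\end{equation}

\subsubsection{Hops after the accumulation time}
Here $G$ decreases from $1$ to $\Gamma$. Since $\bar y\ge0$ and $\bar y''(0)=-1$, we have $V>0$. Hence $c\ge0$, and \eqref{eq:beam2} shows that $m>0$. If $\Gamma=0$, it also shows that $E_{\rm in}=\bar w(1)^2>0$, as required.

Let $\Gamma>0$, and write $\bar w(1)=R\Gamma$ with $R\ge1$. We must show that $1+2cV<R^2$. Since $G$ is log-concave, $G\ge\Gamma^x$, and Jensen's inequality gives $I_1\ge\frac12\Gamma^{2/3}$. Moreover,
\begin{gather*}
\ip m{K_1}=(R+1)\Gamma-3I_1,\\
\ip m{K_3}\le\frac{3}{\Gamma}\ip m{K_1},\qquad
\ip m{K_2}\le\frac{1}{6\Gamma}\ip m{K_1}.
\end{gather*}
The arithmetic-geometric mean inequality gives $3/\Gamma+1\ge4\Gamma^{-3/4}$. Therefore
\begin{align*}
c&\le3(R+1)-3I_1(3/\Gamma+1)\\
&\le3(R+1)-6\Gamma^{-1/12}<3(R-1).
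\end{align*}
The positive and negative parts of $1-\frac32x$ have integrals $\frac13$ and $\frac1{12}$. Using also the tangent line of $\Gamma^{-1/3}$ at $1$,
\[
\int_0^1(1-\tfrac32x)G\le\frac13-\frac\Gamma{12}\le\frac{\Gamma^{-1/3}}4\le\frac{I_1}{2\Gamma}.
\]
By \eqref{eq:beam2}, it follows that $V\le(R+1)/6$. As $c\ge0$ and $V>0$, we obtain $2cV<R^2-1$.

\subsubsection{Hops before the accumulation time}
Now $G$ increases from $\Gamma$ to $1$. Put $R=\bar w(1)\ge1$. We must show that $2cV>\Gamma^2(R^2-1)$.

By \eqref{eq:beam}, $\ip{\bar f}{K_1}=R-\Gamma/2>0$. Hence $\bar f>0$, $k\ge2$, $m>0$ and $V>0$, so again $c\ge0$. Also,
\begin{equation}
V\ge\frac\Gamma4+\frac\Gamma6\Big(R-\frac\Gamma2\Big)\ge\frac{\Gamma(R+1)}6 .
\label{eq:Vlow}
\end{equation}
Consider
\[
\Pi(x)=\bar w+G+cx=x^2\int_0^1(1-\zeta)\,m(\zeta x)\,d\zeta .
\]
For $0\le\zeta\le1$, both $\rho(\zeta x)/\rho(x)$ and $\rho(x)^{-2}$ are nonincreasing in $x$. So is $\Pi/(x^2G)$, and thus $\Pi\ge(R+1+c)x^2G$. With $I_3=\int_0^1x^3G$, the identity $c=3\int x(\Pi-G)$ yields
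\[
c\ge3\int_0^1x(2x^2-1)G+3(R-1+c)I_3 .
\]
The function $x(2x^2-1)$ has mean zero and changes sign once, from negative to positive. Since $G$ is strictly increasing, the integral is positive. Hence
\begin{equation}
c>3(R-1+c)I_3\geq 0.
\label{eq:clow}
\end{equation}

We claim that $c>3\Gamma(R-1)$. For $\Gamma=0$ this follows from \eqref{eq:clow}. For $\Gamma>0$, Jensen's inequality and $G\ge\Gamma^{1-x}$ give $I_3\ge\frac14\Gamma^{1/5}$. If the claim failed, \eqref{eq:clow} would imply
\[
c>c\,(1/\Gamma+3)I_3\ge c\,\Gamma^{-1/4}\Gamma^{1/5}\ge c,
\]
which is impossible. The claim, $V>0$ and \eqref{eq:Vlow} complete Case I.

\subsection{Case II}
Lemma~\ref{lem:shape} now gives $\bar w(0)\ge0$. Put $E=\bar w(0)^2+2UV$. There are three possibilities for $\chi_j$:
\begin{itemize}
\item If $g_0=o(s^k)$, then $\chi_j\to0$.
\item If $g_0(0)>0$, then eventually $F(t_1)\ne g(t_1)$, so $v_1=0$ and $\chi_j=0$.
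\item Otherwise $g_0$ increases with $s$ near $0$, and $t\chi_j\ge0$.
\end{itemize}
Thus, by \eqref{eq:ends},
\begin{equation}
\begin{aligned}
t>0:&\quad E_{\rm out}\le E,\quad E_{\rm in}=\bar w(1)^2,\\
t<0:&\quad E_{\rm out}=\bar w(1)^2,\quad E_{\rm in}\ge E .
\end{aligned}
\label{eq:sides}
\end{equation}
If $\theta=1$, then \eqref{eq:omega} gives $\bar w=0$. This completes part (a).

Let $\theta<1$, so that $\bar f>0$ on $(0,1)$. Rearranging \eqref{eq:beam},
\begin{align*}
\bar w(0)&=\ip{\bar f}{x(1-x)^2}-4V,\\
\bar w(1)&=\ip{\bar f}{x^2(1-x)}+2V,\\
U&=\ip{\bar f}{(1-x)^2(1+2x)}-6V .
\end{align*}
Hence $\bar w(1)>0$. Also $E>0$, since $U>0$ by \eqref{eq:beam} and $\bar w(0)$ and $V$ cannot both vanish. This settles $\theta=0$.

For $\theta>0$, put $\nu=\theta^{2-k}\ge1$. We show that
\begin{equation}
\nu^{-2}\le E/\bar w(1)^2\le\nu^2 .
\label{eq:ratio}
\end{equation}
By homogeneity, we may assume $12\le\bar f\le12\nu$. Then each of $\bar w(0)+4V$, $\bar w(1)-2V$ and $U/6+V$ lies in $[1,\nu]$. Consequently,
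\[
E\le(\nu-4V)^2+12V(\nu-V)=(\nu+2V)^2,
\]
which is at most $\nu^2\bar w(1)^2$.

If $V\le\frac14$, the same computation gives $E\ge(1+2V)^2\ge\bar w(1)^2/\nu^2$. If $V>\frac14$, use $U\ge\frac92$ from \eqref{eq:beam} to get $E\ge\frac94$. This suffices, because $\bar w(0)\ge0$ implies $V\le\nu/4$ and hence $\bar w(1)\le\frac32\nu$.

By \eqref{eq:sides} and \eqref{eq:ratio}, $\theta^{2k-4}E_{\rm out}\le E_{\rm in}$. Since $E_{\rm in}>0$, $E_{\rm out}<\infty$ and $\theta^4<1$, Lemma~\ref{lem:growth} is proved.

\subsection{Proof of Theorem~\ref{thm:finite}}
Call a hop \emph{$\ell$-long} if its length is at least $\ell$ times its outer end. We establish three facts.

\emph{(F1) For each $\ell>0$ there are $\eps_\ell,C_\ell>0$ such that every $\ell$-long hop near $0$ has $Q_{\rm out}\le C_\ell$ and $Q_{\rm in}\ge Q_{\rm out}+\eps_\ell$.}

Here $Q_{\rm out}$ and $Q_{\rm in}$ are the values of $Q$ at the two ends. Along a sequence as in Lemma~\ref{lem:growth}(b), they tend to $E_{\rm out}$ and $E_{\rm in}/\theta^{2k}$, the latter being infinite if $\theta=0$. A sequence of hops violating (F1) would contradict that lemma.

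\emph{(F2) For each $\eps>0$ there is $\ell>0$ such that every contact time near $0$ with $Q\ge Q_*+\eps$ is the outer end of an $\ell$-long hop.}

By Lemma~\ref{lem:growth}(a), we can choose $\ell$ so that the hops near $0$ that are not $\ell$-long have $Q_{\rm out}\le Q_*+\eps/2$. Now let $s>0$ be a contact time that is not the outer end of any hop. Either $s$ is a limit of outer ends of hops whose lengths tend to zero, or $Z$ contains an interval with outer end $s$. By continuity and \eqref{eq:Qbase}, $Q(s)\le Q_*+\eps/2$ in both cases.

\emph{(F3) For some $\ell_0>0$, there are $\ell_0$-long hops arbitrarily near $0$.}

In Case I this follows from Lemma~\ref{lem:growth}(a). Suppose that it fails in Case II, and let $s\to0$ through contact times. By \eqref{eq:omega} and Lemma~\ref{lem:first}(a), $\int_{[0,s]}w^2=o(s^{2k+1})$. We compare the motion on $[0,s]$ with the single hop
\[
\hat y=\eps\kappa s^{k+2}\psi(|t|/s),\qquad\psi(x)=x^2(1-x)^2,
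\]
taking the minimizing $\hat u$.

Differentiate $-gv+(\eta+Dg)y$ using \eqref{eq:D}. Together with \eqref{eq:expand}, this shows that on a hop of either motion, with $\xi$ nominal,
\[
\int(h-h_0)=\int(\tfrac12\gamma w^2-fy)+g(t_1)|v_1|+\text{error}.
\]
The error is $O\big(\int(r+\hat r)(|v|+y)\big)$, and it sums to $O(s^{2k+2})$ over $[0,s]$. On $Z$, $h-h_0=-\frac12\gamma w^2$.

For the given motion, $\int_{[0,s]}(h-h_0)$ is therefore at least $-o(s^{2k+1})$. For the competitor it is
\[
\kappa^2s^{2k+1}\Big(\frac{\eps^2}2\int_0^1\psi''^2-\eps\int_0^1x^{k-2}\psi+o(1)\Big).
\]
The bracket has a negative limit for a fixed small $\eps$. Since $\Delta=O(s^{k+1})$, \eqref{eq:increment} contradicts local minimality. This proves (F3).

Now take an $\ell_0$-long hop very near $0$. By (F1) and \eqref{eq:Qbase}, its inner end has $Q\ge Q_*+\eps_{\ell_0}/2$. By (F2), that point is the outer end of an $\ell$-long hop, for a fixed $\ell$. At the inner end of this new hop, $Q$ is larger by at least $\eps_\ell$, so (F2) applies again. After finitely many steps $Q$ exceeds $C_\ell$, contradicting (F1). Hence there are finitely many hops.

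It follows that $Z$ is a finite union of points and intervals. On such an interval $w=-g^-/\gamma$, so $r\le C|g|$. Move any of its points to $0$, and define $g_0$ as before. On each side within the interval, $|g-g_0|\le C\int_{[0,s]}|g|$. By Gronwall's inequality, $g\equiv0$ there if $g_0\equiv0$, and $g\sim g_0$ otherwise. By compactness, the interval splits into finitely many pieces on which $w=0$ or $w=-g/\gamma$. On each piece, $\xi$ solves an analytic differential equation. With Lemma~\ref{lem:first}(b), this proves the theorem. \hfill\IEEEQEDclosed

\section{Effect of the Contact-Force Cost}
\label{sec:force}
This section proves Theorem~\ref{thm:force}. In a contact window, the force cost is $\frac12\int_Z\sigma w^2$ with $\sigma=S/W^2$. The condition $S\le S_*$ reads $\sigma\le3\gamma$.

The factor $3$ has a simple source. Let $\tilde w$ be the mean of $w$ over a hop. Since $\int xw\,dx=0$, we have $\tilde w=\int(1-\frac32x)w\,dx$. By the Cauchy--Schwarz inequality,
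\begin{equation}
\int_0^1w^2\,dx\ge4\tilde w^2,
\label{eq:four}
\end{equation}
with equality for affine $w$. Delivering an impulse by a hop therefore carries the extra weight $3\gamma$, while delivering it in stance carries the extra weight $\sigma$.

\subsection{Above the Threshold}
The reduction of Sec.~\ref{sec:reduction} keeps the later contact times fixed, so it remains valid. So does \eqref{eq:increment}, with $\frac12\sigma w^21_Z$ added to $L$.

Suppose that (b) fails. Then there is a density point $\bar t$ of $Z$, which is also an $L^2$ Lebesgue point of $(w,u)$, where $w(\bar t)=-\alpha<0$ and $\sigma>3\gamma$. Take $\delta\downarrow0$ with $\bar t+\delta\in Z$, and put $\zeta=(t-\bar t)/\delta$. On $[\bar t,\bar t+\delta]$, use the hop
\[
\hat y=\alpha\delta^2\zeta^2(1-\zeta),\qquad\hat w=-\alpha+\alpha(3-6\zeta).
\]
Let $\hat u=u(\bar t)+\alpha(3-6\zeta)u_1$, where $(1,u_1)$ minimizes the Hessian form of $L$ among vectors with first entry $1$. That minimum is $\gamma$.

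The function $3-6\zeta$ has mean $0$ and mean square $3$, and $\Delta=O(\delta)$. Thus
\[
\hat J-J=\tfrac12\delta\alpha^2(3\gamma-\sigma)+o(\delta)<0 .
\]
This contradiction proves (b).

\subsection{Existence up to the Threshold}
Take a minimizing sequence as in (a). Its torques are bounded in $L^2$. Along a subsequence, $\tau_j\rightharpoonup\tau$ weakly and $q_j\to q$ uniformly. Choose windows for $q$. They also serve for $q_j$ when $j$ is large.

On flight windows, the states converge uniformly along a subsequence, and the cost is lower semicontinuous by convexity. On a contact window, the $z_j$ are equicontinuous. The $v_j$ have uniformly bounded variation, since they are bounded and $dv_j\ge w_j\,dt$. We may thus assume that $z_j\to z$ uniformly, $v_j\to v$ pointwise, and $w_j\rightharpoonup w$. The equation for $z$ passes to the limit.

We next check the contact laws. Clearly $\ddot y=w$ on $\{y>0\}$. The functions $v_j^+$ have no jumps and are uniformly H\"older continuous, so $v^+$ is continuous. A positive velocity at lift-off would then make $y$ negative just before it, or contradict the initial state. Finally, $dv\ge w\,dt$ gives $w\le0$ almost everywhere on $Z$. After $v$ is corrected on a null set, the limit is an actuated motion.

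The function $L-\frac12\gamma w^2$ is convex in $\tau$, so its integral is lower semicontinuous. The terminal cost converges. It remains to prove
\begin{equation}
\liminf\int(\gamma_j+\sigma_j1_{Z_j})w_j^2\ge\int(\gamma+\sigma1_Z)w^2,
\label{eq:lsc}
\end{equation}
where the subscript $j$ denotes evaluation along the $j$th motion.

Order the hops of each motion by length. By a diagonal argument, we may assume that the hop of each fixed rank converges to an interval, possibly empty. The same holds for the at most two flight arcs that are not hops. Let $O_j$ consist of these arcs and the $k_j$ longest hops. If $k_j\to\infty$ slowly enough, then $1_{O_j}\to1_O$ in $L^1$, where $O$ is the union of the open limit intervals.

The set $O$ contains $\{y>0\}$. On $O$ we have $\ddot y=w$, so $w=0$ almost everywhere on $O\cap Z$. By weak lower semicontinuity, $O_j$ contributes at least $\int_O\gamma w^2$ to the left side of \eqref{eq:lsc}.

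The lengths of the remaining hops tend to zero uniformly. Let $\tilde w_j$ be the mean of $w_j$ on each of them, $w_j$ on $Z_j$, and zero on $O_j$. Then $\tilde w_j\rightharpoonup w1_{O^c}$. The coefficients are nearly constant on each remaining hop. By \eqref{eq:four} and $4\gamma\ge\gamma+\sigma$, the complement of $O_j$ contributes at least
\[
\int(\gamma+\sigma)\tilde w_j^2-o(1)\ge\int_{O^c}(\gamma+\sigma)w^2-o(1).
\]
Adding the two contributions proves \eqref{eq:lsc}, and hence (a). \hfill\IEEEQEDclosed

\section{Optimization Problems for a Simplified Foot}
\label{sec:examples}
We now prove Theorem~\ref{thm:examples}. The vertical dynamics are $\ddot y=w+\lambda$, with control $w$. In contact $\lambda=-w$, and for every $a$,
\begin{equation}
(w+a)^2+Sw^2\ge\frac{S}{1+S}\,a^2 .
\label{eq:stance}
\end{equation}

\subsection{Large Force Weight}
Take $L=\frac12(w+1)^2+y$. Every flight arc, including an unfinished last one, has $\int xw\,dx\ge0$. By Cauchy--Schwarz, the mean of $\frac12(w+1)^2$ on it is at least $\frac38$, and the term $y$ makes the mean cost strictly larger. By \eqref{eq:stance}, contact also costs more than $\frac38$ per unit time when $S>3$. Hence $J>\frac38$ for every motion.

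On the other hand, $j$ equal hops with $w=\frac32x-1$ cost $\frac38+O(j^{-2})$. This proves (a).

\subsection{Small Force Weight}
For a large integer $k$, take
\begin{equation}
L=\tfrac12(w+t^k)^2+6t^{k-2}y .
\label{eq:example}
\end{equation}
Bounded cost gives bounded states, so minimizers exist by Theorem~\ref{thm:force}(a). Scaling time by $s$ and height by $s^{k+2}$ multiplies the cost by $s^{2k+1}$. We show that a local minimizer can begin neither with a contact interval nor with a flight interval.

By \eqref{eq:stance}, contact on $[0,s]$ costs at least $\frac{S}{1+S}\frac{s^{2k+1}}{4k+2}$. Compare it with the hop $s^{k+2}Y(t/s)$, where
\[
Y(t)=\frac{\frac32t^2-\frac12t^3-t^{k+2}}{(k+1)(k+2)} .
\]
Both $Y$ and $Y''+t^k$ are $O(k^{-2})$, so this hop costs $O(k^{-3})s^{2k+1}$. For large $k$, it is cheaper for every $s$.

On a flight arc, $P=w+t^k$ satisfies $\ddot P=-6t^{k-2}$. Suppose that an arc starts at $0$. If it has not landed by time $1$, the free-end conditions are $P(1)=\dot P(1)=0$. They give $w<0$ throughout, which is impossible.

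If it lands, the variations in Lemma~\ref{lem:first}(b) give $P(t_1)\le0$. Thus $w(t_1)<0$, so $v_1<0$ and $P(t_1)=0$. Scale $t_1$ to $1$. The first identity in \eqref{eq:beam}, with $\bar f=-(k^2-k+6)(1-x)^{k-2}$, gives the lift-off acceleration
\[
\frac12-\frac{(k^2-k+6)(k+4)}{2k(k+1)(k+2)}=\frac{-12}{k(k+1)(k+2)} .
\]
This is negative, contradicting $y\ge0$.

Hence hops accumulate at $t=0$. Each ends in an impact, again because $P(t_1)\le0$. This proves (b).

\subsection{Exact Sticking}
Add a horizontal velocity $v_h$, with $\dot v_h=w_h$ in flight and $v_h=0$ whenever $y=0$. As in~\cite{singh}, the impulse is unrestricted. The friction cone $|w_h|\le-w$ may be imposed in stance. Let $S=0$, and add to \eqref{eq:example} the terms
\[
\tfrac12(w_h-t^k)^2-t^{k-1}v_h .
\]
Contact on $[0,s]$ has nonnegative cost. The hop $s^{k+2}Y(t/s)$ with $w_h=t^k$ costs
\[
\Big(O(k^{-3})-\frac1{(k+1)(2k+1)}\Big)s^{2k+1},
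\]
which is negative for large $k$. An initial flight arc is excluded as before, since the variations used there leave the horizontal motion unchanged. This proves (c). \hfill\IEEEQEDclosed

\section{Conclusions}
Under (A1) and (A2), with one actuated plastic contact at a time and no force cost, every local minimizer has finitely many analytic phases. In this setting, a multi-phase formulation loses no minimizer, provided that its mode sequence and phase durations are allowed to vary. A force cost or exact sticking can destroy this property. A force weight above three times the corresponding torque weight rules out loaded stance altogether.

The proof does not bound the number of phases or identify the optimal sequence. Double support, torque limits and hard terminal constraints are not covered, although $C^2$ terminal penalties are.

\end{document}
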